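# Adversarial Imitation Learning without Rollouts: A Cube-Root Law with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) uses environment interactions twice: as data for fitting Q-value functions, and as rollouts that show the discriminator how the current policy behaves. Logged exploratory data can serve the first purpose. We determine what is lost by giving up the second.

We work with the function classes of OPT-AIL (Xu et al., 2024), with horizon $H$, generalized eluder coefficient $d$ and inherent Bellman error $\zeta$. With exploratory data and rollouts, the imitation gap can be driven to $O(H\zeta)$. Without rollouts, we prove that the best achievable gap is
$$\widetilde\Theta\big(\min\{H,\ (dH^2\zeta)^{1/3}\}\big)$$
when the reward class is convex and closed under negation. This quantity does not depend on the dimension of the reward class, and the lower bound holds for every algorithm and every sample size. Closure under negation is essential: for convex classes without it, the worst-case gap is $\Theta(H)$ for every $\zeta>0$.

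## 1 Introduction

Imitation learning (IL) solves sequential decision problems from expert demonstrations, without access to a reward. Adversarial imitation learning (AIL) does so through a game. A discriminator looks for a reward under which the learner trails the expert, and the learner answers by solving the reinforcement learning (RL) problem for that reward [1, 18].

Xu et al. [21] analyzed this game with general function approximation. Their method, OPT-AIL, uses a reward class $\mathcal R$ and a Q-value class $\mathcal Q$. It assumes that $\mathcal Q$ is closed under the Bellman *optimality* operator of every reward in $\mathcal R$, and that a generalized eluder coefficient (GEC), adapted to changing rewards, is small.

Each trajectory that OPT-AIL collects has two roles. It enters the Bellman error of the Q-value update, and it gives the reward update an unbiased estimate of the current policy's value under all rewards. Any exploratory dataset can play the first role. The second is harder to replace, because $\mathcal Q$ need not represent the value of one reward's greedy policy under another reward. This suggests a question:

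> *If exploratory data are already available, what do the discriminator's rollouts buy?*

We answer it by allowing Bellman completeness to hold only up to an error $\zeta$, and computing the gap that remains with unlimited data. We call this gap the *floor*.

**Table 1.** Floors with exploratory data. Here $d\ge 18H\log(e/\zeta)$, and $\widetilde\Theta$ hides a factor $\log^{1/3}(e/\zeta)$. The first two rows follow from known techniques.

| Task | Reward class | Rollouts | Floor |
|---|---|---|---|
| RL ([2]; Lemma 1) | one known reward | no | $O(H\zeta)$ |
| IL ([18, 21]; Proposition 1) | convex | yes | $O(H\zeta)$ |
| **IL (Theorems 1 and 2)** | convex, symmetric | no | $\widetilde\Theta(\min\{H,(dH^2\zeta)^{1/3}\})$ |
| **IL (Theorem 3)** | convex | no | $\Theta(H)$ |

**Contribution.** First, we give an algorithm, finite-difference AIL (FD-AIL), that never executes a policy during training. Its discriminator reads policy values from finite differences of the learned optimal value. The analysis finds rewards at which these differences are reliable, using only the GEC. Thus the GEC governs the problem even though no exploration takes place.

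Second, we prove a lower bound that matches in $d$, $H$ and $\zeta$ up to a logarithm. We also show that no nontrivial floor is possible without symmetry. To our knowledge, these are the first results that determine the value of rollouts for AIL with these function classes.

## 2 Related Works

**Adversarial Imitation Learning.** The guarantees for general function approximation in [21] and in its model-based successor [12] roll out every policy iterate. Reductions to reward-free exploration either require uniform policy evaluation [20] or use further rollouts during planning [14]. Off-policy distribution matching [10] aims to remove on-policy estimates in practice. The offline IL analysis of [15] assumes that the Q-functions of the learner's policies are realizable. The separation in [19] concerns interactive queries to the expert, which we never allow.

**General Function Approximation in Offline Reinforcement Learning.** Offline constrained RL must also evaluate one policy under several rewards. Existing analyses assume completeness for evaluation operators [11], or realizability of policy values and density ratios [7, 9]. We assume none of these.

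Misspecification is often amplified by a dimension factor while its effect stays linear [4]. The closest nonlinear result we know is the square-root law of Golowich and Moitra [6], for offline RL under single-policy coverage. In our setting all policies are covered, and each RL problem has error linear in $\zeta$.

Several of our tools have earlier sources:

- The regression step is a variant of disagreement-based regression [2].
- Reading policy values from derivatives of the optimal value is the envelope principle [3].
- The random walk is modeled on martingale arguments in Banach space geometry [16].
- Hiding transitions behind many randomly labeled states comes from [5]. Using the horizon to extend this to trajectory data comes from [8]; see also [13].

## 3 Preliminaries

**Markov Decision Process.** We consider an episodic MDP with horizon $H$, initial state $s_1$ and unknown transitions $P_h$. Each step has its own finite state and action sets, of arbitrary size. A reward $r=(r_1,\dots,r_H)$ takes values in $[-1,1]$, and $V^\pi_r$ is the expected total reward of policy $\pi$. We write
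$$\|f\|_{\pi,h}^2=\mathbb E_\pi[f(s_h,a_h)^2],\qquad (\mathcal T^r_hf)(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\max_{a'}f(s',a').$$
Greedy policies break ties by a fixed order on actions.

**Imitation Learning.** The learner receives $N$ independent trajectories from an arbitrary expert policy $\pi^{\rm E}$. We write $V^{\rm E}_r$ for the expert's value and $\widehat V^{\rm E}_r$ for its empirical estimate. The imitation gap of $\pi$ is $V^{\rm E}_{r^{\rm true}}-V^\pi_{r^{\rm true}}$.

**General Function Approximation.** As in [21], the learner knows classes $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal Q=\prod_h\mathcal Q_h$. Functions in $\mathcal Q_h$ take values in $[-H,H]$, and $\mathcal Q_{H+1}=\{0\}$. The covering number $\mathcal N_\rho(\mathcal F)$ is the size of a smallest subset of $\mathcal F$ that $\rho$-covers it in sup norm.

**Assumption 1 (Reward class).** $\mathcal R$ is closed and convex, contains $r^{\rm true}$, and is *symmetric*: $\mathcal R=-\mathcal R$.

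For rewards scaled to $[0,1]$, symmetry means closure under $r\mapsto1-r$. Convex symmetric discriminator classes are standard [17].

**Assumption 2 (Inherent Bellman error $\zeta$).** For all $r\in\mathcal R$, $h\in[H]$ and $f\in\mathcal Q_{h+1}$, some $g\in\mathcal Q_h$ satisfies $\|g-\mathcal T_h^rf\|_\infty\le\zeta$.

The case $\zeta=0$ is the completeness assumption of [21], and it implies realizability of the optimal Q-functions. The next assumption is the GEC condition of [21, 22], written there as $d_{\rm GEC}(\alpha)\le d$. We take $d\ge H$ throughout.

**Assumption 3 (GEC $d$ with slack $\alpha$).** For all $K\ge1$, $\lambda>0$ and sequences $r^k\in\mathcal R$, $Q^k\in\mathcal Q$ with greedy policies $\pi^k$,
$$\sum_{k=1}^K\Big(\max_aQ^k_1(s_1,a)-V^{\pi^k}_{r^k}\Big)\le\frac\lambda2\sum_{k=1}^K\sum_{i<k}\sum_{h=1}^H\big\|Q_h^k-\mathcal T_h^{r^k}Q^k_{h+1}\big\|^2_{\pi^i,h}+\frac d{2\lambda}+\sqrt{dHK}+\alpha HK.$$

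**Assumption 4 (Exploratory data).** For each $h$, the learner has $n$ i.i.d. transitions with $(s,a)\sim\mu_h$ and $s'\sim P_h(\cdot|s,a)$. Under every policy, the law of $(s_h,a_h)$ is at most $C\mu_h$.

The data for different steps may be independent, or may come from $n$ logged trajectories. A learner is *rollout-free* if it uses only these data and the demonstrations. It may output any randomized, history-dependent policy.

**Definition 1 (Floor).** Fix $H,d,\zeta$ and let $\alpha=6\zeta$. For a given $C$ and given bounds on the covering numbers, take the minimax expected imitation gap over all problems satisfying the assumptions, and then its limit superior as $n,N\to\infty$. The floor is the supremum of this limit over $C$ and the covering bounds.

## 4 Finite-Difference Adversarial Imitation Learning

Section 4.1 presents the algorithm and its guarantee. Section 4.2 gives the corresponding guarantee with rollouts. All proofs are in Appendix A.

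### 4.1 Theoretical Analysis of FD-AIL

Fix $\rho>0$ and $\delta\in(0,1)$. Let $\mathcal F_h\subseteq\mathcal Q_h$ be a smallest $\rho$-cover, and set
$$\bar\zeta=\zeta+\rho,\qquad \iota=\log\frac{6H\max_h|\mathcal F_h|^3}{\delta},\qquad \nu=H\sqrt{\frac{2\iota}n},\qquad \beta=3\bar\zeta+6H\sqrt{\frac{C\iota}n}.$$

> **Algorithm 1: FD-AIL**
>
> **Require:** the two classes, the two datasets, and an integer $T\ge1$. Let $\eta=1/(2T)$.
>
> 1. For $r\in\mathcal R$, obtain $Q^r$ by the Q-value update below. Let $\pi^r$ be its greedy policy and $F(r)=\max_aQ_1^r(s_1,a)$.
> 2. For each *anchor* $w\in(1-\eta)\mathcal R$ and each $r\in\mathcal R$, define
> $$L_w(r)=\frac{F(w)-F(w-\eta r)}{\eta}.$$
> 3. Among finitely supported distributions on anchors, find $\hat p$ that minimizes, up to error $\varepsilon_{\rm opt}$,
> $$J(p)=\sup_{r\in\mathcal R}\big\{\widehat V^{\rm E}_r-\mathbb E_{w\sim p}L_w(r)\big\}.$$
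>
> **Ensure:** the policy $\bar\pi$ that draws $w\sim\hat p$ and follows $\pi^w$.

By Assumption 1, $w\pm\eta r\in\mathcal R$ for every anchor $w$ and every $r\in\mathcal R$.

**Q-value Update via Robust Regression (Line 1).** We proceed backward from $Q^r_{H+1}=0$. At step $h$, the targets are $y_i=r_h(s_i,a_i)+\max_aQ^r_{h+1}(s_i',a)$. Write $\mathbb E_n$ for the average over the step-$h$ data, and $\|u\|_n^2=\mathbb E_nu^2$. For $f,g\in\mathcal F_h$, let
$$u_{f,g}=\operatorname{sign}(f-g)\,(|f-g|-2\bar\zeta)_+ .$$
We take $Q_h^r$ to be the first $f\in\mathcal F_h$, in a fixed order, such that
$$\mathbb E_n[u_{f,g}\,(f-y)]\le\bar\zeta\,\mathbb E_n|u_{f,g}|+\nu\|u_{f,g}\|_n\qquad\text{for all }g\in\mathcal F_h.\tag{1}$$
If no such $f$ exists, we take the first element of $\mathcal F_h$.

**Lemma 1.** Under Assumptions 2 and 4, with probability at least $1-\delta/2$, the following hold for all $r\in\mathcal R$, all policies $\pi$ and all $h$:
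$$\|Q^r_h-\mathcal T^r_hQ^r_{h+1}\|_{\pi,h}\le\beta,\tag{2}$$
$$V^\pi_r\le F(r)+H\beta,\qquad V_r^{\pi^r}\ge F(r)-H\beta.\tag{3}$$

Lemmas 2–4 are deterministic statements on this event, under Assumptions 1 and 3.

**Reward Update via Finite Differences (Lines 2–3).** The score $L_w(r)$ replaces the rollout estimate of $V_r^{\pi^w}$. Its accuracy depends on the largest kink of $F$ at $w$,
$$\Delta(w)=\max_{u\in\mathcal R}\frac{F(w+\eta u)+F(w-\eta u)-2F(w)}\eta .$$
The maximum is attained because $F$ takes finitely many values.

**Lemma 2.** For every anchor $w$ and every $r\in\mathcal R$,
$$L_w(r)-4TH\beta\ \le\ V_r^{\pi^w}\ \le\ L_w(r)+\Delta(w)+4TH\beta .$$

The score is therefore always nearly pessimistic, and it is accurate where $\Delta$ is small. The difficulty is that $\Delta$ is a maximum over all directions in a class of arbitrary dimension. The next lemma supplies the control we need: under a small GEC, a greedy policy cannot gain much from mean-zero noise in its reward.

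**Lemma 3.** Let $w$ be a finitely supported random element of $\mathcal R$ with mean $w_0$. Suppose that every $w_h(s,a)$ has variance at most $v^2$. Then
$$\mathbb E\big[F(w)-V^{\pi^w}_{w_0}\big]\le(v+\beta)\sqrt{dH/2}+\alpha H.$$

We apply this to a random walk that always steps along the largest kink, with a random sign. Each kink raises the mean of $F$, and Lemma 3 limits the total rise. Hence the kinks along the walk are small on average.

**Lemma 4.** Let $\kappa=\big(\frac1{2\sqrt T}+\beta\big)\sqrt{dH/2}+\alpha H$. Some finitely supported distribution $p^\star$ on anchors satisfies
$$V_r^{\rm E}-\mathbb E_{w\sim p^\star}\big[V_r^{\pi^w}-\Delta(w)\big]\le6(\kappa+H\beta)\qquad\text{for all }r\in\mathcal R.$$

**Theoretical Guarantee of FD-AIL.** The kinks cost about $\sqrt{dH/T}$, and the finite differences cost about $TH\beta$. Balancing the two gives the cube root. Define
$$\varepsilon_{\rm E}=H\sqrt{\frac{2\log(4H\max_h\mathcal N_\rho(\mathcal R_h)/\delta)}N}+2H\rho .$$

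**Theorem 1.** Under Assumptions 1–4, run Algorithm 1 with $T=\lceil(d/(H\beta^2))^{1/3}\rceil$. With probability at least $1-\delta$,
$$\max_{r\in\mathcal R}\big(V_r^{\rm E}-V_r^{\bar\pi}\big)\le29\,(dH^2\beta)^{1/3}+6\alpha H+2\varepsilon_{\rm E}+\varepsilon_{\rm opt}.$$

Letting $n,N\to\infty$ and then $\rho,\delta,\varepsilon_{\rm opt}\to0$ shows that the floor is $O(\min\{H,(dH^2\zeta)^{1/3}\})$. The coverage constant and the class sizes affect only how quickly it is reached.

With $\rho=\zeta$, a sample of size $n\ge CH^2\iota/\zeta^2$ gives $\beta=O(\zeta)$. This is the same sample size at which Lemma 1 solves the RL problems to accuracy $O(H\zeta)$. The demonstration term has the same form as for OPT-AIL.

### 4.2 Comparison with Rollouts

The usual online argument [18, 21] gives a linear dependence on $\beta$ from the same Q-value functions.

**Proposition 1.** Let $\mathcal R$ be convex and contain $r^{\rm true}$, and let Assumptions 2 and 4 hold. With $K$ rollouts, a learner can attain, with probability at least $1-2\delta$, an imitation gap of
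$$O\Big(H\beta+H\sqrt{\log(4H\max_h\mathcal N_\rho(\mathcal R_h)/\delta)/\min\{N,K\}}\Big).$$

## 5 Lower Bounds

In Theorems 2 and 3, the learner knows the family of problems, and the data for different steps are independent. The constant $C$ and the covering numbers at every radius are bounded independently of $n$ and $N$. The GEC slack is $\alpha=6\zeta$.

**Theorem 2.** Let $H\ge3$, $\zeta\in(0,1]$ and $d\ge18H\log(e/\zeta)$. For all $n,N$ there are families of problems satisfying Assumptions 1–4 with the following properties.

(a) Every rollout-free learner has, on some problem of the first family, expected imitation gap at least
$$\frac1{128}\min\Big\{H,\ \Big(\frac{dH^2\zeta}{\log(e/\zeta)}\Big)^{1/3}\Big\}.$$

(b) The second family has at most two actions per step, $C=4$ and $\dim\mathcal R_h\le2$. Every rollout-free learner has expected gap at least $H\sqrt\zeta/48$ on one of its problems.

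Theorems 1 and 2(a) determine the floor up to a logarithmic factor. Part (b) shows that a polynomial separation from Proposition 1 already occurs with very small reward classes.

The cube root arises as follows, for constant $H$ and ignoring logarithms. The learner makes $D\approx\gamma^{-2}$ binary choices, each with stake $\gamma$. A hidden bias affects one of the choices, and guarding against all possible biases costs order $\gamma$. Yet the bias changes the optimal value of every reward by only $\gamma/D\approx\gamma^3$, so the Q-value class can ignore it.

**Theorem 3.** Let $H\ge3$, $\zeta\in(0,1]$ and $d\ge9H\log(e/\zeta)$. For all $n,N$ there is a family with at most two actions per step that satisfies Assumptions 1–4 except for symmetry. Every rollout-free learner has expected gap at least $H/128$ on one of its problems.

Proposition 1 applies to all these families, so rollouts reduce their gaps to $O(H\zeta)$. The lower bounds also extend in two directions.

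**Proposition 2.** The gap bounds of Theorems 2(a) and 3 have the following variants.

(i) *Exact completeness.* They hold with zero inherent Bellman error, if the covering numbers of $\mathcal Q_h$ are required to be bounded only at radii at least $2\zeta$.

(ii) *Logged trajectories.* Let $\ell=\lceil\log_2(128nH/\zeta)\rceil$ and suppose $H\ge\ell+2$. The bounds hold, divided by $\ell$, when the data are $n$ complete trajectories of one behavior policy. Here $C$ and the number of actions are at most $\ell$ times a function of $(d,H,\zeta)$.

Part (i) concerns the exact assumptions of [21]. OPT-AIL reaches gap $\varepsilon$ using covering numbers at radius $\varepsilon^2/\mathrm{poly}(d,H)$. A rollout-free guarantee must use radius $\widetilde O(\varepsilon^3/(dH^2))$, and by Theorem 1 a radius of order $\varepsilon^3/(dH^2)$ suffices.

## 6 Conclusions

Given exploratory data, rollouts buy robustness to approximation error. Removing them changes the floor from $O(H\zeta)$ to $\widetilde\Theta(\min\{H,(dH^2\zeta)^{1/3}\})$ for symmetric convex reward classes, and to $\Theta(H)$ for general convex classes.

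The results are statistical. We do not claim that Algorithm 1 is computationally efficient, or that its dependence on $n$ is optimal. The instances in Theorem 2(a) use a reward dimension and an action set that grow as $\zeta\to0$. When these are fixed, our bounds place the exponent of $\zeta$ between $1/3$ and $1/2$, and we have not determined it.

## A Omitted Proof

### A.1 Proof of Lemma 1

Fix $h$, a function $f^+\in\mathcal F_{h+1}$, and $u=u_{f,g}$ with $f,g\in\mathcal F_h$. Let $\xi_i$ be $\max_af^+(s_i',a)$ minus its conditional mean given $(s_i,a_i)$. This noise does not depend on the reward.

By Hoeffding's inequality, conditionally on the step-$h$ state-action pairs,
$$|\mathbb E_n[u\xi]|\le\nu\|u\|_n\tag{4}$$
fails with probability at most $2e^{-\iota}$. Since $0\le u^2\le4H^2$, the multiplicative Chernoff bound shows that
$$\mathbb E_{\mu_h}u^2\le\max\{2\|u\|_n^2,\ 32H^2\iota/n\}\tag{5}$$
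fails with probability at most $e^{-\iota}$. A union bound gives (4) and (5) for all $(h,f^+,f,g)$ with probability at least $1-\delta/2$.

On this event, fix $r$ and let $m=\mathcal T_h^rQ^r_{h+1}$, so that $y=m+\xi$. Some $f^\star\in\mathcal F_h$ has $\|f^\star-m\|_\infty\le\bar\zeta$, and it satisfies (1) by (4). Hence the selected function $f=Q_h^r$ also satisfies (1).

Let $u=u_{f,f^\star}$. Since $u\,(f-f^\star)=u^2+2\bar\zeta|u|$,
$$\mathbb E_n[u(f-y)]=\mathbb E_n\big[u(f-f^\star)+u(f^\star-m)-u\xi\big]\ge\|u\|_n^2+\bar\zeta\,\mathbb E_n|u|-\nu\|u\|_n .$$
Comparing with (1) gives $\|u\|_n\le2\nu$, and (5) then gives $\mathbb E_{\mu_h}u^2\le16\nu^2$. Pointwise, $|f-m|\le|u|+3\bar\zeta$. Therefore $\|f-m\|_{\pi,h}\le4\nu\sqrt C+3\bar\zeta\le\beta$, which is (2).

For any $Q,r,\pi$, telescoping gives
$$\max_aQ_1(s_1,a)-V_r^\pi=\sum_h\mathbb E_\pi\big[\max_aQ_h(s_h,a)-Q_h(s_h,a_h)\big]+\sum_h\mathbb E_\pi\big[(Q_h-\mathcal T^r_hQ_{h+1})(s_h,a_h)\big].\tag{6}$$
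The first sum is nonnegative, and it vanishes for the greedy policy. For $Q=Q^r$, the second sum has absolute value at most $H\beta$. This proves (3). ∎

### A.2 Proof of Lemma 2

Policy values are linear in the reward. By (3),
$$\eta V_r^{\pi^w}=V_w^{\pi^w}-V^{\pi^w}_{w-\eta r}\ge F(w)-F(w-\eta r)-2H\beta,$$
$$\eta V_r^{\pi^w}=V^{\pi^w}_{w+\eta r}-V_w^{\pi^w}\le F(w+\eta r)-F(w)+2H\beta\le\eta L_w(r)+\eta\Delta(w)+2H\beta.$$
Dividing by $\eta=1/(2T)$ gives both inequalities. ∎

### A.3 Proof of Lemma 3

Draw independent copies $w^1,\dots,w^K$ of $w$. Apply Assumption 3 with $Q^k=Q^{w^k}$ and $r^k=w_0$. The Bellman residual is
$$Q^k_h-\mathcal T_h^{w_0}Q^k_{h+1}=\big(Q^k_h-\mathcal T_h^{w^k}Q^k_{h+1}\big)+(w^k-w_0)_h .$$
For $i<k$, the policy $\pi^i$ is independent of $w^k$, so $\mathbb E\|(w^k-w_0)_h\|_{\pi^i,h}^2\le v^2$. By (2) and Minkowski's inequality, each squared norm in Assumption 3 has expectation at most $(v+\beta)^2$. Taking expectations,
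$$K\,\mathbb E\big[F(w)-V_{w_0}^{\pi^w}\big]\le\frac\lambda4K^2H(v+\beta)^2+\frac d{2\lambda}+\sqrt{dHK}+\alpha HK.$$
The minimum over $\lambda$ of the first two terms is $K(v+\beta)\sqrt{dH/2}$. Divide by $K$ and let $K\to\infty$. ∎

### A.4 Proof of Lemma 4

Fix $r\in\mathcal R$. For each anchor $w$, let $u(w)\in\mathcal R$ attain $\Delta(w)$. With independent uniform signs $\sigma_t$, define
$$w_0=r/2,\qquad w_{t+1}=w_t+\eta\,\sigma_t\,u(w_t)\quad(0\le t<T).$$
By Assumption 1, $w_t\in(\frac12+t\eta)\mathcal R$. Thus $w_0,\dots,w_{T-1}$ are anchors and $w_T\in\mathcal R$.

The walk is a martingale, and each of its coordinates has variance at most $T\eta^2=1/(4T)$. Lemma 3 gives
$$\mathbb E\big[F(w_t)-V_{w_0}^{\pi^{w_t}}\big]\le\kappa\qquad(0\le t\le T).\tag{7}$$

*The kinks are small.* By construction, $\mathbb E[F(w_{t+1})\mid w_t]=F(w_t)+\eta\Delta(w_t)/2$. Summing over $t$ and using (7) and (3),
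$$\frac1{4T}\sum_{t<T}\mathbb E\Delta(w_t)=\mathbb EF(w_T)-F(w_0)\le\kappa+\mathbb EV^{\pi^{w_T}}_{w_0}-F(w_0)\le\kappa+H\beta.$$

*The policies are good for $r$.* By (7), (3) and $\mathbb Ew_t=w_0$,
$$\tfrac12\mathbb EV_r^{\pi^{w_t}}\ge\mathbb EF(w_t)-\kappa\ge\mathbb EV^{\rm E}_{w_t}-H\beta-\kappa=\tfrac12V_r^{\rm E}-H\beta-\kappa.$$

Let $p_r$ be the law of $w_t$ for $t$ uniform on $\{0,\dots,T-1\}$. The last two displays give
$$\Phi(p_r,r)\le6(\kappa+H\beta),\qquad\text{where }\ \Phi(p,r)=V^{\rm E}_r-\mathbb E_{w\sim p}\big[V_r^{\pi^w}-\Delta(w)\big].$$

The pair $(\pi^w,\Delta(w))$ takes finitely many values, so we may restrict $p$ to a finite set of representative anchors. The function $\Phi$ is affine in each argument, and $\mathcal R$ is compact and convex. The minimax theorem gives $\min_p\max_r\Phi=\max_r\min_p\Phi\le6(\kappa+H\beta)$. ∎

### A.5 Proof of Theorem 1

Hoeffding's inequality on a $\rho$-cover of each $\mathcal R_h$ gives
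$$\sup_{r\in\mathcal R}|\widehat V_r^{\rm E}-V_r^{\rm E}|\le\varepsilon_{\rm E}\tag{8}$$
with probability at least $1-\delta/2$. We work on this event and that of Lemma 1.

By Lemma 4 and the right inequality of Lemma 2,
$$J(p^\star)\le6(\kappa+H\beta)+4TH\beta+\varepsilon_{\rm E}.$$
By the left inequality of Lemma 2, for every $r\in\mathcal R$,
$$V_r^{\rm E}-V_r^{\bar\pi}\le J(\hat p)+4TH\beta+\varepsilon_{\rm E}\le6\kappa+6H\beta+8TH\beta+2\varepsilon_{\rm E}+\varepsilon_{\rm opt}.$$

Let $G=(dH^2\beta)^{1/3}$. If $G>H$, the theorem is trivial because every gap is at most $2H$. Otherwise $\beta\le H/d\le1$, which implies $H\beta\le G$ and $\beta\sqrt{dH}\le G$. Since $T=\lceil G/(H\beta)\rceil$, we also have $\sqrt{dH/T}\le G$ and $TH\beta\le2G$. Hence
$$6\kappa+6H\beta+8TH\beta\le\big(9/\sqrt2+6+16\big)G+6\alpha H\le29G+6\alpha H.\qquad∎$$

### A.6 Proof of Proposition 1

For each $h$, run exponential weights on a $\rho$-cover of $\mathcal R_h$. In round $k$, let $r_h^k\in\mathcal R_h$ be the weighted average, and roll out $\pi^{r^k}$ once. The loss of $r_h$ is its value at the visited state-action pair minus its average on the demonstrations. Output the uniform mixture of the $K$ policies.

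Write $\widehat V^k_r$ for the return of the $k$-th rollout under $r$. The standard regret bound gives
$$\frac1K\sum_k\big(\widehat V^{\rm E}_{r^{\rm true}}-\widehat V^k_{r^{\rm true}}\big)\le\frac1K\sum_k\big(\widehat V^{\rm E}_{r^k}-\widehat V^k_{r^k}\big)+O\Big(H\sqrt{\tfrac{\log\max_h\mathcal N_\rho(\mathcal R_h)}K}+H\rho\Big).$$
By (8) and the Azuma–Hoeffding inequality, replacing all estimates by true values costs $2\varepsilon_{\rm E}+O(H\sqrt{\log(2/\delta)/K})$. Finally, (3) gives $V^{\rm E}_{r^k}-V^{\pi^{r^k}}_{r^k}\le2H\beta$, and $\rho\le\beta$. ∎

### A.7 Construction of the Hard Instances

All the lower bounds embed a one-step decision problem in the same MDP.

**Definition 2.** A *gadget* consists of:

- finite sets $\Theta$, $Z$, $A$ and $I$;
- distributions $P_\theta$ on $Z$, for $\theta\in\Theta$, whose average $\bar P$ is uniform;
- features $\psi:Z\times A\to[-1,1]^I$;
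- a compact convex subset $W$ of the unit $\ell_1$ ball of $\mathbb R^I$.

It has parameters $(\zeta,\Lambda,g)$, where $\Lambda\ge1$, if the following hold.

- **(G1)** For every $w\in W$, the numbers $\frac12\mathbb E_{z\sim P_\theta}\max_a\langle w,\psi(z,a)\rangle$ differ by at most $2\zeta$ across $\theta$.
- **(G2)** $\|\psi(z,a)\|_2^2\le\Lambda$ for all $z,a$.
- **(G3)** For every $q\in[\frac12,1]$ there are weights $w_\theta\in W$ and a rule $a^{\rm E}:Z\to A$ such that, for uniform $\theta$ and every rule $a:Z\to A$,
$$\tfrac12\mathbb E_\theta\Big[\mathbb E_{z\sim\bar P}\langle w_\theta,\psi(z,a^{\rm E}(z))\rangle-\mathbb E_{z\sim qP_\theta+(1-q)\bar P}\langle w_\theta,\psi(z,a(z))\rangle\Big]\ge g.$$

**Transitions.** Identify $\Theta$ with a cyclic group. Fix integers $\ell\ge1$ and $m$, with $H\ge\ell+2$. After step 1 come
$$B=\Big\lfloor\frac{H-1}{\ell+1}\Big\rfloor\ge\frac H{4\ell}$$
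blocks. Each block has $\ell$ *corridor steps* followed by one *decision step*. Step 1 and any leftover steps have one state and one action.

Block $j$ has a hidden parameter $\theta_j\in\Theta$. Each corridor step $h$ has hidden *keys* $\chi_h(x)\in[2\ell]$ and *offsets* $o_h(x)\in\Theta$, for $x\in[m]$. The family ranges over all values of these hidden variables.

A corridor state is a pair $(x,k)\in[m]\times\Theta$. We call $x$ its *index*, $k$ its *label*, and $k+o_h(x)$ its *type*. Its actions are $[2\ell]$. The dynamics are as follows.

- Entering a corridor step with type $\tau$ means drawing $x$ uniformly and setting $k=\tau-o_h(x)$.
- Block $j$ is always entered with type $\theta_j$.
- If the action equals the key $\chi_h(x)$, the next step is entered with a fresh uniform type. Otherwise it is entered with the current type.
- Entering the decision step with type $\tau$ produces a state $(z,y)$, where $z\sim P_\tau$ and $y$ is independent and uniform on $\{\pm1\}^I$. Its actions are $A$.

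**Classes.** Let $r_w(z,y,a)=\frac12\langle w,\psi(z,a)+y\rangle$. At decision steps, set
$$\mathcal R_h=\{r_w:w\in W\},\qquad\mathcal Q_h=\{r_w+c:w\in W,\ |c|\le H-h\}.$$
At other steps, $\mathcal R_h=\{0\}$ and $\mathcal Q_h$ consists of the constants of absolute value at most $H-h+1$.

We also define a larger class $\mathcal Q^+$. At corridor steps it contains all functions bounded by $H-h+1$ whose oscillation (maximum minus minimum) is at most $2\zeta$. Elsewhere it equals $\mathcal Q$. None of these classes depends on the hidden variables.

**Expert and data.** Apply (G3) with $q=(1-\frac1{2\ell})^\ell\ge\frac12$. The true reward in block $j$ is $r_{w_{\theta_j}}$. The expert plays the keys and the rule $a^{\rm E}$. We use two data models.

- *Independent transitions.* Here $\ell=1$ and each $\mu_h$ is uniform. Under every policy $x$ and $y$ are uniform, so $C\le\max\{2|\Theta|,|Z||A|\}$.
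- *Trajectories.* Here $\ell\ge\log_2(8nH/g)$. At each corridor step the behavior policy flips a fair coin, and plays the key on heads and a uniform action on tails. It acts uniformly at decision steps. After the first step of a block, its type has a uniform component of weight at least $1/2$. Hence $C\le\max\{8\ell|\Theta|,2|Z||A|\}$.

**Lemma 5.** Consider a gadget with parameters $(\zeta,\Lambda,g)$, where $\zeta\le1$.

1. $\mathcal Q$ has inherent Bellman error at most $\zeta$, and $\mathcal Q^+$ has inherent Bellman error zero. The covering numbers of $\mathcal R_h$ and $\mathcal Q_h$ are bounded independently of $m$. So are those of $\mathcal Q_h^+$ at radii at least $2\zeta$.
2. Both classes satisfy Assumption 3 with $d=9\Lambda H\log(e/\zeta)$ and $\alpha=6\zeta$.
3. In either data model, if $m$ is large enough, every rollout-free learner has expected gap at least $Hg/(8\ell)$ on some problem of the family.

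*Proof of 1.* Outside corridors, the law of the next state does not depend on the current state or action. Each backup there is the reward plus a constant, and lies in the class.

At the last step of a corridor, a backup is a constant plus an average of the numbers in (G1). It therefore has oscillation at most $2\zeta$, and is within $\zeta$ of a constant. At earlier corridor steps, a backup cannot increase oscillation. The required ranges are preserved at all steps.

The classes $\mathcal R_h$ and $\mathcal Q_h$ are Lipschitz images of compact parameter sets that do not depend on $m$. Each additional function in $\mathcal Q_h^+$ is within $\zeta$ of a constant. This gives the covering claims.

*Proof of 2.* It suffices to treat $\mathcal Q^+$. Let $E_h=Q_h-\mathcal T_h^rQ_{h+1}$, and let $\pi,\pi'$ be greedy policies.

Outside decision steps, $E_h$ has oscillation at most $4\zeta$. Thus $\mathbb E_\pi E_h\le\|E_h\|_{\pi',h}+4\zeta$.

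At a decision step, $E_h=c+\frac12\langle u,\psi+y\rangle$ for some constant $c$ and vector $u$. Greedy actions do not depend on $y$, so $y$ is independent of $(z,a)$ under $\pi'$. Hence $\|E_h\|_{\pi',h}\ge\|u\|_2/2$. By (G2),
$$\mathbb E_\pi E_h\le\mathbb E_{\pi'}E_h+\sqrt\Lambda\,\|u\|_2\le3\sqrt\Lambda\,\|E_h\|_{\pi',h}.$$

Now consider a sequence as in Assumption 3, with residuals $E_h^k$. Let $X_k$ be the $k$-th term on its left side, and let $Y_k=\sum_{i<k}\sum_h\|E^k_h\|^2_{\pi^i,h}$. For $k\ge2$, use (6), take $\pi'$ to be the earlier policy that contributes least to $Y_k$, and apply Cauchy–Schwarz:
$$X_k\le4\zeta H+3\sqrt{\frac{\Lambda HY_k}{k-1}}\le4\zeta H+\frac\lambda2Y_k+\frac{9\Lambda H}{2\lambda(k-1)}.$$
Use this for $k>k_0=\lceil\zeta K\rceil$, and use $X_k\le2H$ for $k\le k_0$. Since $\sum_{k_0<k\le K}\frac1{k-1}\le\log(e/\zeta)$,
$$\sum_kX_k\le\frac\lambda2\sum_kY_k+\frac d{2\lambda}+2H+6\zeta HK.$$
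Finally, $2H\le\sqrt{dHK}$.

*Proof of 3.* Draw all hidden variables independently and uniformly. Generate both datasets and then one test episode of the learner's policy. All indices $x$, and all coins of the behavior policy, can be drawn in advance and independently of the hidden variables. At most $2n+N+1$ indices are drawn at each corridor step.

Let $\mathcal E$ be the event that the indices drawn at each corridor step are distinct. In the trajectory model, require also that every logged trajectory has at least one head in every block. For large $m$,
$$\Pr(\mathcal E^c)\le H(2n+N+1)^2/m+g/8\le g/4.$$
Condition on any indices and coins in $\mathcal E$. Every visit to a corridor state then uses a fresh key and a fresh offset.

We claim that the datasets are independent of $(\theta_j)_j$. There are three cases to check.

- When a corridor step is entered, the fresh offset makes the label uniform and independent of all types.
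- When a corridor state is sampled from the uniform $\mu_h$, its type is uniform.
- In each demonstration and each logged trajectory, a key is played before each decision step, so the type there is uniform.

The datasets are also independent of the keys and offsets met in the test episode.

Consider block $j$ of the test episode. Everything seen before this block is independent of $\theta_j$. At each corridor step, the action equals the fresh key with probability $1/(2\ell)$, independently of the action and of the past. The observed labels are independent of the types and of these matches. Therefore, given everything the learner has seen before the decision step, $\theta_j$ is uniform and
$$z\sim qP_{\theta_j}+(1-q)\bar P .$$
The vector $y$ is independent and has mean zero. So the learner's decision is a randomized rule of the kind in (G3).

Let $v\in[-1,1]$ be the largest mean reward of such a rule. The learner's mean total reward is at most $Bv+2B\Pr(\mathcal E^c)\le Bv+Bg/2$. By (G3), the expert's mean total reward is at least $B(v+g)$. The mean gap is thus at least $Bg/2\ge Hg/(8\ell)$, and some problem in the family attains it. ∎

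### A.8 Proof of Theorem 2

Fix an integer $D\ge1$ and numbers $\gamma,b\in(0,1]$. Let $Z=A=\{\pm1\}^D$, $\Theta=[D]\times\{\pm1\}$ and $I=\{0,\dots,D\}$. Let $W$ be the whole unit $\ell_1$ ball, so that $\mathcal R$ is convex and symmetric. Define
$$P_{(i,\sigma)}(z)=2^{-D}(1+\sigma bz_i),\qquad\psi_0(z,a)=\frac{b\gamma}D\langle a,z\rangle,\qquad\psi_i(z,a)=\gamma a_i\quad(i\ge1).$$

*Condition (G1).* We have
$$\max_a\langle w,\psi(z,a)\rangle=\gamma\sum_{i=1}^D\Big|w_i+\frac{w_0bz_i}D\Big|.$$
Replacing $\bar P$ by $P_{(i,\sigma)}$ changes the mean of only the $i$-th term. It moves mass $b/2$ between two values that differ by at most $2\gamma b/D$. So (G1) holds whenever $\zeta\ge\gamma b^2/(2D)$.

*Condition (G2).* We have $\|\psi\|_2^2\le(D+1)\gamma^2\le2D\gamma^2$.

*Condition (G3).* Take $a^{\rm E}(z)=z$ and $w_{(i,\sigma)}=(q\,\mathbf e_0-\sigma\mathbf e_i)/(1+q)$, where the $\mathbf e_i$ are coordinate vectors. The expert's mean reward is $\frac{qb\gamma}{2(1+q)}\ge\frac{b\gamma}6$.

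The law $qP_{(i,\sigma)}+(1-q)\bar P$ has density $1+q\sigma bz_i$ with respect to $\bar P$. Averaging over $(i,\sigma)$, every rule $a$ satisfies
$$\mathbb E[\psi_0]=\frac{b\gamma}D\,\mathbb E_{\bar P}\langle a(z),z\rangle,\qquad\mathbb E[\sigma\psi_i]=\frac{qb\gamma}D\,\mathbb E_{\bar P}\langle a(z),z\rangle.$$
Thus every rule has mean reward zero, and (G3) holds with $g=b\gamma/6$.

For part (a), choose
$$\Lambda=\frac d{9H\log(e/\zeta)}\ge2,\qquad b=1,\qquad\gamma=\min\Big\{1,\Big(\frac{\Lambda\zeta}2\Big)^{1/3}\Big\},\qquad D=\Big\lfloor\frac\Lambda{2\gamma^2}\Big\rfloor\ge\frac\Lambda{4\gamma^2}.$$
Then $2D\gamma^2\le\Lambda$ and $\gamma/(2D)\le2\gamma^3/\Lambda\le\zeta$. Lemma 5 with $\ell=1$ gives a gap of at least $H\gamma/48$. Since $48\cdot18^{1/3}<128$, part (a) follows.

For part (b), choose $D=1$, $\gamma=1$, $b=\sqrt\zeta$ and $\Lambda=2$. Then $|\Theta|=|Z|=|A|=2$, so $C=4$. Lemma 5 gives a gap of at least $H\sqrt\zeta/48$. Assumption 3 is preserved when $d$ increases, so it holds for the stated $d$. ∎

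### A.9 Proof of Theorem 3

Let $D=\max\{4,\lceil1/\zeta\rceil\}$ and $\Theta=I=[D]$. Let $W$ be the probability simplex, so that $\mathcal R$ is convex. Let $Z$ be the set of unordered pairs of distinct indices, and let $P_\theta$ be uniform on the pairs containing $\theta$. The two actions select the smaller or the larger index of the pair. Selecting $i$ gives $\psi=-\mathbf e_i$, so (G2) holds with $\Lambda=1$.

For (G1), every $w\in W$ satisfies
$$\mathbb E_{z\sim P_\theta}\max_a\langle w,\psi(z,a)\rangle=-\frac1{D-1}\sum_{k\ne\theta}\min\{w_\theta,w_k\}\in\Big[-\frac1{D-1},\,0\Big].$$

For (G3), take $w_\theta=\mathbf e_\theta$ and any expert rule. When $z\sim\bar P$, the pair is independent of $\theta$, so any rule selects $\theta$ with probability $1/D$. When $z\sim P_\theta$, the index $\theta$ is conditionally uniform within the pair, so any rule selects it with probability $1/2$. The difference in (G3) is therefore $\frac q2\big(\frac12-\frac1D\big)\ge\frac1{16}$.

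Lemma 5 with $g=1/16$ and $\ell=1$ gives a gap of at least $H/128$. ∎

### A.10 Proof of Proposition 2

For (i), use $\mathcal Q^+$ in place of $\mathcal Q$. Parts 1 and 2 of Lemma 5 verify the assumptions. Part 3 is unaffected, because $\mathcal Q^+$ does not depend on the hidden variables.

For (ii), both gadgets have $g\ge\zeta/16$. The stated $\ell$ therefore satisfies $\ell\ge\log_2(8nH/g)$, and Lemma 5 applies in the trajectory model. ∎
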